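# Markov resampling at the critical exponent: Consistency and sharp rate of linear SVM-Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov resampling trains each base classifier on a Markov chain that favours an example in proportion to exp(−loss), where the loss is that of the previous classifier. We ask where linear classifiers go when this step is repeated, and whether the weight exp(−β·loss) with another exponent β would serve equally well. The value β = 1 turns out to be critical. For smooth distributions whose Bayes classifier is a halfspace, we prove that Boosting with β = 1 attains the Bayes risk, with no model for the label noise. This holds for the hinge loss with unimodal elliptical inputs, and for the logistic loss without any symmetry. For the hinge loss the excess misclassification rate after $T$ rounds is $O(1/T)$, and $O(T^3\ln T)$ examples per round suffice. We then give an explicit distribution on which no fixed nonincreasing margin loss has the Bayes classifier as a minimizer. On it, SVM-Boosting is consistent if and only if β = 1, and its rate is exactly $1/T$. For the sampler that discards repeated examples we find a sharp local condition for the same behaviour.

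**Keywords:** Boosting; Markov resampling; Consistency; Support vector machine; Label noise

## 1. Introduction

Boosting combines base classifiers, each trained on a distribution chosen in the light of the earlier ones. AdaBoost chooses these distributions so as to minimize a convex risk, and Bartlett and Traskin (2007) proved its consistency for rich base classes. For linear classifiers a convex risk is not enough. Long and Servedio (2010) showed that label noise defeats convex potential boosters. Awasthi et al. (2015) showed that hinge loss minimization can miss a Bayes halfspace even for inputs uniform on a ball. Horowitz (1992) and Diakonikolas et al. (2020) recovered such a halfspace by optimizing a nonconvex smoothing of the misclassification rate, with a bandwidth set by the user. In another line of work, Xu et al. (2015) trained the Support Vector Machine (SVM) on uniformly ergodic Markov chain (u.e.M.c.) examples selected by a preliminary classifier. Zou et al. (2018) repeated the selection several times. Jiang et al. (2020) combined the successive classifiers into a Boosting algorithm, SVM-BM, and reported good results with the linear kernel.

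SVM-BM accepts a candidate $z_*$ after the example $z_i$ with probability
$$\min\{1,\exp(-\ell(g_{t-1},z_*))/\exp(-\ell(g_{t-1},z_i))\},$$
where $\ell$ is the hinge loss. In contrast to AdaBoost, this rule favours the examples that the last classifier handles well. It is natural to ask where such feedback leads, and whether anything would change if $\ell$ were multiplied by a constant $\beta$. The contributions of this paper are the following.

- At $\beta=1$ the feedback removes the bias of the convex loss. Under the conditions of Theorem 2, the classifiers converge from the ordinary SVM, or logistic regression, to the Bayes halfspace. No bandwidth or step size is chosen.
- For SVM the rate $1/T$ is sharp, and every exponent $\beta\ne1$ fails on a single explicit distribution.

Section 2 fixes the setting and Section 3 states the main results. Section 4 treats the sampler without repeated examples. Section 5 explains the role of the exponent, and Section 6 concludes. All proofs are in the appendices.

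## 2. Preliminaries

### 2.1. Notations and definitions

Let $\rho$ be a distribution on $\mathbb R^d\times\{-1,1\}$, $d\ge2$, with regression function $f_\rho(x)=\mathbb E[Y|X=x]$ and Bayes risk $L^*$. We use the linear kernel and identify the function $\langle\theta,\cdot\rangle$ with $\theta\in\mathbb R^d$. The misclassification rate of its sign is $L(\theta)$. The loss $\phi$ is either the hinge loss $(1-m)_+$ or the logistic loss $\ln(1+\exp(-m))$. The following assumption is in force throughout.

**Assumption 1.** $X$ has a density $p_X$, and $p_X,f_\rho$ are $C^1$ on $\mathbb R^d$. The set $\{p_X>0\}$ is bounded, connected and contains $0$, and $|f_\rho|<1$ on it. Moreover $\mathbb E[YX]\neq0$.

The signed example $\xi=YX$ has the density $p=p_{\rm ev}+p_{\rm od}$, where
$$p_{\rm ev}(\xi)=\tfrac12[p_X(\xi)+p_X(-\xi)],\qquad p_{\rm od}(\xi)=\tfrac12[(p_Xf_\rho)(\xi)-(p_Xf_\rho)(-\xi)].$$
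The set $\{p>0\}$ is also bounded, connected and contains $0$. The letter $e$ always denotes a unit vector, and $q_e$ is the density of $\langle e,\xi\rangle$. For $v\perp e$,
$$L(e+v)=\int_{e^\perp}\int_{-\infty}^{-\langle v,u\rangle}p(se+u)\,ds\,du .$$
Hence $L$ is $C^2$ away from $0$, with
$$\nabla L(e)=-\int_{e^\perp}u\,p(u)\,du,\qquad \nabla^2L(e)|_{e^\perp}=\int_{e^\perp}uu^{\top}\partial_ep(u)\,du. \tag{1}$$

**Definition 1.** A unit vector $e^*$ is a *regular minimum* if $L(e^*)<1/2$, $\nabla L(e^*)=0$, the Hessian in (1) is positive definite, and $q_{e^*}'(0)>0$.

Consistency will be proved under a second assumption. It allows the noise level to vary along the decision boundary.

**Assumption 2.** There is a unit vector $e^*$ such that $f_\rho(x)\langle e^*,x\rangle>0$ whenever $p_X(x)>0$ and $\langle e^*,x\rangle\ne0$. Moreover $\nabla f_\rho(x)\neq0$ for some $x\perp e^*$ with $p_X(x)>0$.

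Unless stated otherwise, $c,C$ are positive constants that depend only on $\rho,\phi,\beta$.

### 2.2. Markov resampling with exponent β

For $\beta>0$ put
$$w(m)=\exp(-\beta\phi(m)),\qquad S(\theta)=\mathbb E\,w(\langle\theta,\xi\rangle).$$
The *$\theta$-chain* draws a candidate $\xi_*$ from $p$ and moves from $\xi_i$ to $\xi_*$ with probability
$$\min\{1,\ w(\langle\theta,\xi_*\rangle)/w(\langle\theta,\xi_i\rangle)\}.$$
Otherwise it repeats $\xi_i$. This is an independence Metropolis chain, and its stationary distribution $\pi_\theta$ has the density $w(\langle\theta,\xi\rangle)p(\xi)/S(\theta)$. Since $w\le1$ and $p(0)>0$, its transition kernel satisfies
$$\mathrm P(\cdot\,|\xi)\ge S(\theta)\pi_\theta,\qquad S(\theta)\ge w(0)\,\mathrm P\{\langle\theta,\xi\rangle\ge0\}\ge c. \tag{2}$$
Thus it is a u.e.M.c., uniformly in $\theta$ (cf. Mengersen & Tweedie, 1996).

## 3. Consistency and learning rate

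We study the following instance of the Boosting procedure of Jiang et al. (2020, Section 3), in which the pool of candidates is $\rho$ itself.

1. Set $\hat\theta_{-1}=0$.
2. For $t=0,\dots,T$, generate $\xi_1,\dots,\xi_N$ by the $\hat\theta_{t-1}$-chain, started anywhere in the support of $p$. Let $\hat\theta_t$ minimize $\frac1N\sum_i\phi(\langle\theta,\xi_i\rangle)+\lambda|\theta|^2$.
3. Output the sign of $\hat f_T=\sum_{t=1}^T\alpha(\hat\theta_t)\hat\theta_t$, where $\alpha(\theta)=\big(\frac12\ln\frac{1-L(\theta)}{L(\theta)}\big)_+$.

In round $0$ every candidate is accepted. Letting $N\to\infty$ and $\lambda\to0$ gives the *population sequence*
$$\theta_{-1}=0,\qquad\theta_t=\arg\min_{\theta'}Q(\theta'|\theta_{t-1}),\qquad Q(\theta'|\theta)=\mathbb E\big[w(\langle\theta,\xi\rangle)\phi(\langle\theta',\xi\rangle)\big], \tag{3}$$
with output $f_T=\sum_{t=1}^T\alpha(\theta_t)\theta_t$. We first establish four propositions. The first is the usual majorization argument (cf. Le Roux, 2017; Xu et al., 2017).

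**Proposition 1.** *The sequence (3) is uniquely defined, and $S(0)<S(\theta_0)\le S(\theta_1)\le\cdots$. Every finite limit point of it is a stationary point of $S$.*

The interesting behaviour occurs at infinity. Write $\theta=re$ with $r=|\theta|$, and put $h=1/r$. For $a=\kappa e+v$ with $v\perp e$, put
$$\theta[a]=\kappa\theta+v .$$
Passing from $\theta$ to $\theta[a]$ multiplies the norm by about $\kappa$ and turns the direction by about $hv/\kappa$.

**Proposition 2.** *There are $h_0>0$ and a $C^1$ map $a(h,e)=\kappa(h,e)e+v(h,e)$ on $[0,h_0]\times\mathbb S^{d-1}$, with $\kappa>0$, such that $\theta[a(h,e)]$ is the unique minimizer of $Q(\cdot|\theta)$ for $\theta=e/h$, $0<h\le h_0$. For the hinge loss $\kappa(0,e)\le\beta$, with equality if $\beta\ge1$ and $\nabla L(e)=0$.*

**Proposition 3.** *Let $\beta=1$.*

*(i) If $h$ is small and $|a-a(h,e)|\le h$, then*
$$L(\theta[a])\le L(\theta)-ch|\nabla L(e)|^2+Ch^3. \tag{4}$$

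*(ii) For the logistic loss $\kappa(0,e)=1$. For the hinge loss*
$$c|\nabla L(e)|^2\le1-\kappa(0,e)\le C|\nabla L(e)|^2. \tag{5}$$

*(iii) At a regular minimum, $c^*:=\partial_h\kappa(0,e^*)>0$. For the hinge loss $c^*=q'_{e^*}(0)/q_{e^*}(0)$.*

**Proposition 4.** *Let $\beta=1$ and let $e^*$ be a regular minimum. There are $\eta>0$, $\gamma\in(0,1]$ and an open set $\mathcal B$, containing every $e/h$ with $h+|e-e^*|$ small, with the following property. If $\vartheta_1\in\mathcal B$ and*
$$\vartheta_s=e_s/h_s,\qquad\vartheta_{s+1}=\vartheta_s[a_s],\qquad|a_s-a(h_s,e_s)|\le\eta h_s,$$
*then the sequence stays in $\mathcal B$, and*
$$cs\le|\vartheta_s|\le Cs,\qquad|e_s-e^*|^2\le Cs^{-\gamma}.$$
*Here $c,C$ also depend on an upper bound for $|\vartheta_1|$. For the hinge loss $\gamma=1$.*

These propositions are proved in Appendix B. They lead to our main results, in which $\gamma$ is the exponent of Proposition 4.

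**Theorem 1.** *Let $\beta=1$. Either $(\theta_t)$ accumulates at a stationary point of $S$, or $|\theta_t|\to\infty$ and $L(\theta_t)\to L(e^*)$ for a limit direction $e^*$ of $(\theta_t)$ with $\nabla L(e^*)=0$. If in the second case $e^*$ is a regular minimum, then $|\theta_t|\asymp t$ and*
$$\max\{L(\theta_T),L(f_T)\}-L(e^*)\le CT^{-\gamma}. \tag{6}$$

**Theorem 2.** *Let $\beta=1$ and let Assumption 2 hold. Suppose that either*

*(a) $\phi$ is the logistic loss, or*

*(b) $\phi$ is the hinge loss and $p_X(x)=\varrho(|\Lambda x|)$, with $\Lambda$ an invertible matrix and $\varrho$ nonincreasing.*

*Then the second case of Theorem 1 occurs with the Bayes direction $e^*$, which is a regular minimum. In particular $L(f_T)-L^*\le CT^{-\gamma}$, with $\gamma=1$ in case (b).*

**Theorem 3.** *Suppose that the second case of Theorem 1 occurs with a regular minimum $e^*$. There is a constant $\Theta$ such that for all $T\ge1$ and $0<\delta<1$, the inequality*
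$$L(\hat f_T)-L(e^*)\le\Theta T^{-\gamma}$$
*holds with probability at least $1-\delta$ whenever $N\ge\Theta T^3\ln(2T/\delta)$ and $0<\lambda\le1/(\Theta T^4)$.*

**Theorem 4.** *Let $d=2$, let $\phi$ be the hinge loss, and let*
$$p_X(x)=\tfrac3\pi(1-|x|^2)_+^2,\qquad f_\rho(x)=\tfrac12x_1(1+x_1x_2)(1-x_2^2)^4. \tag{7}$$
*This distribution satisfies the conditions of Theorem 2(b) with $e^*=(1,0)$.*

*(i) If $\beta\ne1$, then $\inf_TL(\theta_T)>L^*$ and $\inf_TL(f_T)>L^*$.*

*(ii) If $\beta=1$, then $L(\theta_T)-L^*\asymp L(f_T)-L^*\asymp1/T$.*

*(iii) Let $\psi$ be any nonincreasing, locally Lipschitz loss that is not constant near $0$, and let $\lambda\ge0$. No positive multiple of $e^*$ minimizes $\mathbb E\psi(\langle\theta,\xi\rangle)+\lambda|\theta|^2$.*

Theorems 1–4 are proved in Appendix C. The following remarks compare them with earlier results.

**Remark 1.** Jiang et al. (2020) state consistency and the rate $\ln T/T$. Their analysis compares averages along the chain with the risk under $\rho$, whereas the stationary distribution is $\pi_\theta$. It also assumes that the hypothesis space approximates the optimal $\phi$-risk. For the linear kernel and the hinge loss this fails under Assumption 1, because an optimal function equals $\pm1$ wherever $f_\rho\neq0$. In Theorem 2 it is the difference between $\pi_\theta$ and $\rho$ that produces consistency.

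**Remark 2.** The recursion (3) has appeared before. For the logistic loss and $\beta=1$ it is the reweighting scheme of Le Roux (2017), who derived the majorization bound and observed lower error rates, without a convergence theorem. For the hinge loss it corresponds to the weighted SVM iteration for the rescaled hinge loss (Xu et al., 2017), where the exponent is a tuning parameter. The logistic case is also a form of reward-weighted regression. Global convergence of that method was proved for tabular policies by Štrupl et al. (2022), and with the rate $1/T$ for softmax bandits by Wang et al. (2026). In those settings the model can represent the reweighted distribution. Here it generally cannot.

**Remark 3.** The closest result in spirit is that of Mussmann and Liang (2018). They showed that uncertainty sampling at a fixed scale approaches stationary points of a smoothed misclassification rate. Theorem 2 gives the global minimum of the unsmoothed rate. Our exclusion of stationary points by pairing a gradient with $e^*$ follows the type of argument used by Diakonikolas et al. (2020). To our knowledge, the critical exponent and Theorems 1–4 are new. We do not claim that the sample size in Theorem 3 competes with that of a tuned estimator such as Horowitz's (1992).

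## 4. The algorithm without repeated examples

Algorithm 1 of Jiang et al. (2020) records only the accepted candidates. In this section $\phi$ is the hinge loss and $\beta=1$. Put
$$H_\theta(m)=\mathbb E\min\{w(m),w(\langle\theta,\xi\rangle)\}.$$
The accepted candidates form a chain with transition density
$$\min\{w(\langle\theta,\xi\rangle),w(\langle\theta,\xi'\rangle)\}\,p(\xi')/H_\theta(\langle\theta,\xi\rangle).$$
It is reversible for the density proportional to $H_\theta(\langle\theta,\xi\rangle)p(\xi)$ (cf. Douc & Robert, 2011). Its population sequence is therefore (3) with $H_\theta$ in place of $w$. Since $S(\theta)w\le H_\theta\le w$, the minorization (2) holds with $S(\theta)^2$ in place of $S(\theta)$.

**Theorem 5.** *Consider this sampler, and let $e^*$ be a regular minimum.*

*(i) If*
$$(1-L(e^*))\,q'_{e^*}(0)>q_{e^*}(0)^2, \tag{8}$$
*then Proposition 4 holds. If moreover the population sequence is uniquely defined and enters $\mathcal B$, the bounds of Theorems 1 and 3 hold with $\gamma=1$.*

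*(ii) If the reverse strict inequality holds, no population sequence tends to infinity in the direction $e^*$.*

*(iii) Take $p_X$ from (7) and $f_\rho(x)=\tanh(\nu x_1(1+\varepsilon x_1x_2))$. For large $\nu$ and then small $\varepsilon>0$, the ordinary SVM $\theta_0$ is not Bayes optimal, while all conditions of (i) hold with $L(e^*)=L^*$.*

**Remark 4.** Algorithm 1 has two further devices. First, it forces an acceptance after more than $n_2$ consecutive rejections. By (2), this happens during a run with probability at most $NT(1-c)^{n_2}$, so it is harmless once $n_2\ge C\ln(NT/\delta)$. Second, it alters the acceptance probability for some pairs with equal labels. We do not analyse that modification.

## 5. Discussions and explanations

### 5.1. Choice of β

The weight $w$ is a distribution function. If $\zeta$ has this distribution and is independent of $\xi$, then
$$S(e/h)=\mathrm P\{\langle e,\xi\rangle>h\zeta\}.$$
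So $S$ is the accuracy smoothed with bandwidth $h=1/|\theta|$. For the hinge loss, $1-\zeta$ is exponential with mean $1/\beta$. The smoothing kernel is thus centred exactly when $\beta=1$.

For $\beta<1$ the norm stays bounded, and the smoothing bias remains. For $\beta>1$ a large norm grows geometrically near $e^*$, so the turns of the direction are summable and it freezes too early. For $\beta=1$ the norm grows linearly. Bandwidth and step size are then both of order $1/t$, which tends to zero and is not summable.

### 5.2. Explanation of the learning rate

Steps of order $1/t$ normally give a rate $t^{-\gamma}$ whose exponent depends on the distribution. This is what we obtain for the logistic loss. The hinge loss has the additional feedback (5): when $L$ has a large gradient, the norm shrinks and the steps lengthen. This feedback gives $\gamma=1$ at every regular minimum.

## 6. Conclusions

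We determined where Markov resampling drives linear classifiers. With the weight $\exp(-\text{loss})$, a sequence of convex problems reaches a Bayes halfspace that a single convex problem misses. For SVM no other exponent does so in general, and the rate $1/T$ cannot be improved.

The results concern smooth distributions, classifiers without offset and fresh candidates, and the constants depend on the distribution. For the hinge loss with general inputs we prove only the alternative in Theorem 1. Global convergence of the sampler of Section 4 beyond Theorem 5(iii) remains open, as does the least admissible $N$.

## Appendix A

**Lemma 1.** *Let a Markov chain with stationary distribution $\pi$ satisfy $\mathrm P(\cdot|\xi)\ge s\pi$ for all $\xi$, where $s>0$. Let $|G|\le b$ and $\pi(G^2)\le\sigma^2$. For every starting point and every $\epsilon>0$,*
$$\mathrm P\Big\{\Big|\frac1N\sum_{i=1}^NG(\xi_i)-\pi(G)\Big|\ge\epsilon\Big\}\le C\exp\Big(-\frac{cN\epsilon^2}{\sigma^2+b\epsilon}\Big),$$
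*where $c,C$ depend only on $s$.*

**Proof.** We may assume $s\le1/2$. The kernel equals $s\pi+(1-s)R$ for a Markov kernel $R$ that preserves $\pi$. Its absolute spectral gap is therefore at least $s$. For a stationary chain with such a gap, the displayed bound is the Bernstein inequality of Jiang, Sun and Fan (2018).

The decomposition couples any copy of the chain with a stationary one, so that they merge at each step with probability $s$. The two averages then differ by more than $\epsilon/2$ with probability at most $C\exp(-cN\epsilon/b)$. ∎

The next lemma is an integration by parts in the manner of Stein's identity.

**Lemma 2.** *Let $W\ge0$ be $C^1$ with compact support, let $\theta'\ne0$, and let $\Omega=\{\xi:\langle\theta',\xi\rangle<1\}$. Then*
$$-\int_\Omega w(\langle\theta,\xi\rangle)\nabla W\,d\xi=A\theta-B\theta',$$
*where*
$$A=\int_\Omega w'(\langle\theta,\xi\rangle)W\ge0,\qquad B=\frac1{|\theta'|}\int_{\partial\Omega}w(\langle\theta,\xi\rangle)W\ge0.$$

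**Proof.** Apply the divergence theorem to the Lipschitz function $w(\langle\theta,\cdot\rangle)W$. ∎

## Appendix B

**Proof of Proposition 1.** Convexity of the exponential function gives
$$S(\theta')-S(\theta)\ge\beta\,[Q(\theta|\theta)-Q(\theta'|\theta)]. \tag{9}$$
Since $\phi(m)\ge(-m)_+$ and $p(0)>0$, we have $Q(\theta'|\theta)\ge c_R|\theta'|$ for $|\theta|\le R$. So minimizers exist, and they are bounded when $\theta$ is bounded.

Suppose that $\theta=0$ or $S(\theta)>S(0)$. Then $0$ is not a minimizer, by $\mathbb E\xi\ne0$ in the first case and by (9) in the second. By (9), every minimizer $\theta'$ satisfies $S(\theta')\ge S(\theta)$ and $S(\theta')>S(0)$.

For the logistic loss, uniqueness follows from strict convexity. For the hinge loss, let $\bar\theta$ be the midpoint of two distinct minimizers. If the hyperplane $\langle\bar\theta,\xi\rangle=1$ met $\{p>0\}$, the midpoint inequality for the loss would be strict on a set of positive probability, which is impossible. By connectedness, $\langle\bar\theta,\xi\rangle<1$ on $\{p>0\}$. Hence $\nabla Q(0|\theta)=\nabla Q(\bar\theta|\theta)=0$, a contradiction.

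Finally, let $\theta$ be a limit point with $\nabla S(\theta)=-\beta\nabla Q(\theta|\theta)\neq0$. By continuity of $Q$ and (9), $S$ increases by a fixed amount whenever $\theta_t$ is near $\theta$. This contradicts $S\le1$. ∎

**Proof of Proposition 2.** Substitute $\xi=hme+u$ with $u\perp e$. Then $\langle\theta,\xi\rangle=m$ and $Q(\theta[a]|\theta)=hF(h,e,a)$, where
$$F(h,e,a)=\int_{e^\perp}\int_{\mathbb R}w(m)\,\phi(\kappa m+\langle v,u\rangle)\,p(hme+u)\,dm\,du .$$
This function is convex in $a$ and is also defined at $h=0$. For $\kappa>0$,
$$\nabla_aF=\iint w(m)\,\phi'(\kappa m+\langle v,u\rangle)\,(me+u)\,p(hme+u)\,dm\,du. \tag{10}$$
The variable $u$ ranges over a bounded set, and $w\phi'$ decays exponentially in $|m|$. For the hinge loss, the factor $\phi'$ equals $-1$ for
$$m<\tau(u):=(1-\langle v,u\rangle)/\kappa$$
and $0$ for larger $m$. Using a smooth local frame of $e^\perp$ and the Leibniz rule, we see that (10) is $C^1$ in $(h,e,a)$ for both losses.

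For the hinge loss,
$$\nabla_a^2F(0,e,a)=\frac1\kappa\int_{e^\perp}w(\tau)(\tau e+u)(\tau e+u)^\top p(u)\,du .$$
This matrix is positive definite, because the vectors $\tau(u)e+u$ with $u$ near $0$ span $\mathbb R^d$. For the logistic loss, positive definiteness follows from $\phi''>0$.

The function $F(0,e,\cdot)$ is lower semicontinuous, is at least $c|a|$, and is infinite for $\kappa\le0$. It therefore has a unique minimizer $a(0,e)$, and there $\kappa>0$. The implicit function theorem continues this minimizer to nearby $(h,e)$. By convexity the continuations are unique global minimizers, so they agree where they overlap. Compactness of the sphere gives $h_0$.

Now let $\phi$ be the hinge loss. Put $w_1(\tau)=\int_{-\infty}^\tau w$ and $w_2(\tau)=\int_{-\infty}^\tau w_1$. Direct integration gives
$$w_2(\tau)=w_1(\tau)/\beta+(\tau-1)_+^2/2 .$$
At $h=0$ we have $F=\kappa\int w_2(\tau)p\,du$ and $\langle\nabla_aF,a\rangle=F-\int w_1(\tau)p\,du$. The second expression vanishes at the minimizer, so
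$$\frac1{\kappa(0,e)}=\frac1\beta+\frac{\int(\tau-1)_+^2\,p\,du}{2\int w_1(\tau)\,p\,du}. \tag{11}$$
Thus $\kappa(0,e)\le\beta$. If $\beta\ge1$, then $\int_{-\infty}^{1/\beta}mw(m)\,dm=0$. If also $\nabla L(e)=0$, then (10) vanishes at $h=0$, $a=\beta e$, by (1). ∎

**Proof of Proposition 3.** For $\beta=1$ both losses satisfy
$$w\phi'=-w',\qquad\int w'(m)\,dm=1,\qquad\int mw'(m)\,dm=0. \tag{12}$$

(i) By (1), (10) and (12), $\nabla_aF(0,e,e)=\nabla L(e)$. Hence $a(0,e)-e=-J^{-1}\nabla L(e)$, where $J$ is the mean of $\nabla_a^2F$ over the segment from $e$ to $a(0,e)$. By compactness the eigenvalues of $J$ lie in $[c,C]$. Since $\nabla L(e)\perp e$, we get
$$\langle\nabla L(e),v(0,e)\rangle\le-c|\nabla L(e)|^2,\qquad|v(0,e)|\asymp|a(0,e)-e|\asymp|\nabla L(e)|. \tag{13}$$
For $a$ as in the statement, $v=v(0,e)+O(h)$ and $L(\theta[a])=L(e+hv/\kappa)$. Taylor's formula gives
$$L(\theta[a])-L(e)\le-ch|\nabla L|^2+Ch^2|\nabla L|+Ch^2(|\nabla L|^2+h^2).$$
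Young's inequality now yields (4) for small $h$.

(ii) For the hinge loss, $\kappa(0,e)\le1$ implies
$$(-\langle v,u\rangle)_+\le(\tau-1)_+\le C|a(0,e)-e|$$
on the support of $p$. As $p(0)>0$, (13) shows that the numerator in (11) is of order $|\nabla L(e)|^2$. The denominator is of order one. This proves (5).

For the logistic loss, let $v$ minimize $F(0,e,e+v)$ over $e^\perp$, and put $b=\langle v,u\rangle$. The function
$$-w(m)\phi'(m+b)=w(m)w(-m-b)$$
is symmetric about $m=-b/2$. By (10), $\partial_\kappa F=-\frac12\langle v,\nabla_vF\rangle=0$ at $e+v$. So $e+v$ is the global minimizer.

(iii) At $e^*$ we have $a(0,e^*)=e^*$. The mixed derivative $\partial_\kappa\nabla_vF$ there is a multiple of $\int up(u)\,du=0$. Differentiating $\partial_\kappa F=0$ in $h$ therefore gives
$$c^*\,\partial_\kappa^2F=-\partial_h\partial_\kappa F=q_{e^*}'(0)\int m^2w'(m)\,dm>0 .$$
For the hinge loss the last integral is $1$, and $\partial_\kappa^2F=q_{e^*}(0)$. ∎

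**Proof of Proposition 4.** Put $D=L(e)-L(e^*)$. On a small spherical cap around $e^*$,
$$D\asymp|e-e^*|^2\asymp|\nabla L(e)|^2.$$
Take $\eta=\min\{1,c^*/4\}$, and mark the values after one step by a prime. We have $r'/r=\kappa+O(h^2)$. If the cap and $h$ are small, Proposition 3 gives
$$1-C_1D+\tfrac12c^*h\le r'/r\le1-c_1D+2c^*h,\qquad D'\le(1-c_2h)D+C_2h^3. \tag{14}$$
Here $c_1,C_1>0$ for the hinge loss, and $c_1=C_1=0$ for the logistic loss. For small $h$ and $D$, the first inequality implies $h'\le h(1+2C_1D-c^*h/4)$.

Choose $\mu>0$ with $4C_1\mu\le c_2$, and put $V=D+\mu h$. For small $V$,
$$V'\le V-\tfrac12c_2hD-\tfrac14\mu c^*h^2+C_2h^3\le(1-c_3h)V. \tag{15}$$
Let $\mathcal B$ consist of the points with $e$ in the open cap and $V<V_0$. For small $V_0$ these directions lie in the cap of half the radius. Since $|e'-e|\le Ch$, the next direction is still in the cap. So $\mathcal B$ is invariant by (15). Also $r'\le r+2c^*$, which gives $|\vartheta_s|\le Cs$.

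For the logistic loss, (14) gives $r'\ge r+c^*/2$. Inserting $h_s\ge1/(|\vartheta_1|+2c^*s)$ in (15) gives $V_s\le Cs^{-\gamma}$ with $\gamma=\min\{1,c_3/(2c^*)\}$.

For the hinge loss put $U=rD$. By (14),
$$U'\le(1-c_1hU+2c^*h)(U+C_2h^2)\le U+h(2c^*U-c_1U^2+2C_2).$$
Thus $U$ decreases above a fixed level and has bounded upward increments below it. Hence $U\le C$, and $V=(U+\mu)h\le Ch$. Now (15) gives $V'\le V-cV^2$, so $V_s\le C/s$. This bounds both $D_s$ and $h_s$ by $C/s$. ∎

## Appendix C

We write $\theta_t=r_te_t$ and $h_t=1/r_t$.

**Proof of Theorem 1.** By Proposition 1 we may assume $r_t\to\infty$. We have
$$|S(e/h)-1+L(e)|\le h\,\|q_e\|_\infty\int|w(m)-\mathbf 1_{m>0}|\,dm\le Ch .$$
Since $S(\theta_t)$ converges, so does $L(\theta_t)$. Next, $\kappa(h,e)\le1+Ch$ gives $r_{t+1}\le r_t+C$, so $\sum h_t=\infty$. If $\liminf|\nabla L(e_t)|$ were positive, (4) would force $L(\theta_t)\to-\infty$. Hence a subsequence of $(e_t)$ tends to some $e^*$ with $\nabla L(e^*)=0$, and $L(\theta_t)\to L(e^*)$.

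If $e^*$ is regular, the sequence enters $\mathcal B$ and Proposition 4 applies. The weights $\alpha(\theta_t)$ are bounded because $L\ge c$. They tend to a positive limit because $L(e^*)<1/2$. So the component of $f_T$ along $e^*$ is at least $cT^2-C$, while its orthogonal component has norm at most
$$C\sum_{t\le T}t^{1-\gamma/2}\le CT^{2-\gamma/2}.$$
The angle between $f_T$ and $e^*$ is thus $O(T^{-\gamma/2})$, and (6) follows. ∎

**Proof of Theorem 2.** Assumption 2 gives
$$\langle e^*,\xi\rangle p_{\rm od}(\xi)\ge0,\quad\text{strictly if }p(\xi)>0\text{ and }\langle e^*,\xi\rangle\ne0. \tag{16}$$
By symmetry, $p_{\rm ev}$ contributes nothing to (1) or to $q_e'(0)$. For $e\ne\pm e^*$, (16) gives $\langle\nabla L(e),e^*\rangle<0$. So $\pm e^*$ are the only critical directions.

The number $q'_{e^*}(0)$ and the Hessian at $e^*$ are the integrals of $1$ and of $uu^\top$ against $p_X\partial_{e^*}f_\rho$ on the Bayes hyperplane. This weight is nonnegative, and it is positive on a relatively open set. Also $L(e^*)=L^*<1/2$. Thus $e^*$ is regular. It remains to exclude finite limit points and the limit direction $-e^*$.

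(a) The function $w'$ is even. Hence, for every $\theta$,
$$\langle\nabla S(\theta),e^*\rangle=\int w'(\langle\theta,\xi\rangle)\langle e^*,\xi\rangle p_{\rm od}\,d\xi>0 .$$
So there is no finite limit point. Moreover $1-\lim L(\theta_t)=\lim S(\theta_t)>S(0)=1/2$, which excludes $-e^*$.

(b) The recursion (3) is equivariant under invertible linear maps, so we may take $\Lambda=I$. Then $\xi p_{\rm ev}=-\nabla W$ for $W(\xi)=\int_{|\xi|}^\infty s\varrho(s)\,ds$. For consecutive iterates $\theta,\theta'$, the optimality condition is
$$\int_\Omega w(\langle\theta,\xi\rangle)\,\xi\,p(\xi)\,d\xi=0. \tag{17}$$
By Lemma 2 it implies
$$B\langle\theta',e^*\rangle=A\langle\theta,e^*\rangle+\int_\Omega w(\langle\theta,\xi\rangle)\langle e^*,\xi\rangle p_{\rm od}\,d\xi .$$
The last term is positive by (16). Induction from $\theta_{-1}=0$ gives
$$\langle\theta_t,e^*\rangle>0\quad\text{for all }t\ge0. \tag{18}$$
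This holds for every $\beta>0$, and it excludes $-e^*$.

Let $\theta$ be a finite limit point, so that $\theta\ne0$ and $\langle\theta,e^*\rangle\ge0$. Rotational symmetry gives
$$\int w'(\langle\theta,\xi\rangle)\,\xi\,p_{\rm ev}\,d\xi=b\theta,\qquad b|\theta|^2=\mathbb E\big[\langle\theta,X\rangle w'(\langle\theta,X\rangle)\big].$$
The law of $\langle\theta,X\rangle$ is symmetric and unimodal, hence a mixture of uniform laws on intervals $[-j,j]$. We have $\int_{-j}^jmw'(m)\,dm\ge0$. For $j\le1$ this holds because $w'$ increases on $(-1,1)$. For $j>1$ the integral equals $-\int_{-\infty}^{-j}mw'$, by (12). Thus $b\ge0$. Together with (16) this gives $\langle\nabla S(\theta),e^*\rangle>0$, contradicting Proposition 1. ∎

**Proof of Theorem 3.** Fix $t_0$ with $\theta_{t_0}\in\mathcal B$. By enlarging $\Theta$ we may assume $T>t_0$. The probabilities for each round are conditional on the earlier rounds.

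*Rounds $t\le t_0$.* Choose $\epsilon_{t_0}$ such that the closed $\epsilon_{t_0}$-ball about $\theta_{t_0}$ lies in $\mathcal B$. By uniqueness of the minimizers and continuity of $Q$, we can choose $\epsilon_{t_0-1},\epsilon_{t_0-2},\dots$ in turn so that
$$Q(\theta'|\theta)-Q(\theta_t|\theta)\ge c\quad\text{if }|\theta-\theta_{t-1}|\le\epsilon_{t-1}\text{ and }|\theta'-\theta_t|=\epsilon_t .$$
Apply Lemma 1 on a fixed, sufficiently fine net of each of these spheres. For small $\lambda$, with probability at least $1-C\exp(-cN)$, the empirical objective of each round is larger on the sphere than at its centre. By convexity $|\hat\theta_t-\theta_t|\le\epsilon_t$ for all $t\le t_0$.

*Rounds $t>t_0$.* Let $\theta=\hat\theta_{t-1}=e/h\in\mathcal B$ and $\bar a=a(h,e)$. For $|a-\bar a|=\eta h$ put
$$G_a(\xi)=rS(\theta)\big[\phi(\langle\theta[a],\xi\rangle)-\phi(\langle\theta[\bar a],\xi\rangle)\big].$$
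Uniform positive definiteness of $\nabla^2_aF$ gives
$$\pi_\theta(G_a)=F(h,e,a)-F(h,e,\bar a)\ge c_4h^2 .$$
With $m=\langle\theta,\xi\rangle$, the mean value theorem gives
$$|G_a|\le C(1+|m|)\min\{1,\exp(-cm)\}.$$
Under $\pi_\theta$ the density of $m$ is at most $Chw(m)$, and $|m|\le Cr$ on the support of $p$. Hence $\pi_\theta(G_a^2)\le Ch$ and $|G_a|\le Cr$. By Lemma 1, the empirical mean of $G_a$ exceeds $3c_4h^2/4$ except with probability $C\exp(-cNh^3)$.

The function $G_a$ is $Cr^2$-Lipschitz in $a$. A net of mesh $ch^4$ on the sphere has at most $Cr^{3d}$ points. So, except with probability $Cr^{3d}\exp(-cN/r^3)$, the empirical mean exceeds $c_4h^2/2$ on the whole sphere. On the same scale the penalty changes by at most $C\lambda r^2$, which is below $c_4h^2/4$ if $\lambda\le ch^4$. Convexity now gives $\hat\theta_t=\theta[a]$ with $|a-\bar a|\le\eta h$.

As long as these events occur, Proposition 4 applies and $r\le CT$. The total probability of failure is at most $CT^{3d+1}\exp(-cN/T^3)$, which is at most $\delta$ for large $\Theta$. The bound for $\hat f_T$ follows as in Theorem 1. ∎

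**Proof of Theorem 4.** On the unit disk $|x_1x_2|\le1/2$, so Assumptions 1 and 2 are immediate. Put $\chi(y)=(1-y^2)^4/2$. Since $f_\rho$ is odd,
$$p=p_1+p_X\chi(\xi_2)\xi_1^2\xi_2,\qquad p_1=p_X\,(1+\xi_1\chi(\xi_2)).$$
The function $p_1$ is nonnegative and even in $\xi_2$. At $\theta=re^*$, the derivative of the objective in (iii) in the second coordinate is therefore
$$\int\psi'(r\xi_1)\,\xi_1^2\xi_2^2\,\chi\,p_X\,d\xi<0.$$
This proves (iii).

For (i) and (ii), let $W(\xi)=\int_{\xi_2}^\infty y\,p_1(\xi_1,y)\,dy$. This function is $C^1$, positive in the open unit disk and zero outside it. Let $y_t$ be the second coordinate of $\theta_t$. The second coordinate of (17) and Lemma 2 give
$$By_{t+1}=Ay_t+n_t,\qquad n_t=\int_\Omega w(\langle\theta_t,\xi\rangle)\,\xi_1^2\xi_2^2\,\chi\,p_X\,d\xi>0. \tag{19}$$
By induction $y_t>0$ for all $t\ge0$. For $h=h_t\le h_0$, the substitution of Proposition 2 gives
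$$A=h\int_{e^\perp}\int_{-\infty}^{\tau}w'(m)W(hme+u)\,dm\,du,\qquad B=\frac h\kappa\int_{e^\perp}w(\tau)W(h\tau e+u)\,du. \tag{20}$$
Both $A/h$ and $\kappa B/h$ equal $I+O(h)$, where $I=\int w(\tau)W(u)\,du\ge c$. Put $s_t=y_t/r_t$. Since $r_{t+1}=\kappa r_t(1+O(h^2))$, we obtain
$$s_{t+1}\ge(1-Ch_t)s_t. \tag{21}$$

(i) We show that $\inf s_t>0$. All $\theta_t$ and $f_T$ then lie in a closed convex cone that does not contain $e^*$, which proves the claim. (If $f_T=0$, its error is $1/2$.)

First, $s_t\ge c_R>0$ whenever $r_t\le R$. Indeed, $r_{t-1}$ is then bounded in terms of $R$, because $\kappa$ is bounded below. So $n_{t-1}$ is bounded below. Also $B\le2\max W$, since $\partial\Omega$ meets the disk only if $r_t\ge1$. Now apply (19).

If $\beta<1$, Proposition 2 gives $r_{t+1}\le r_t$ whenever $r_t$ is large. The recursion maps bounded sets to bounded sets. So $(r_t)$ is bounded, and $\inf s_t>0$.

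Let $\beta>1$, and suppose that $s_t\to0$ along a subsequence. Along it $r_t\to\infty$, and $e_t\to e^*$ by (18). By Proposition 2, $\kappa\ge(1+\beta)/2$ on a neighbourhood of $(0,e^*)$. Also $|e_{t+1}-e_t|\le Ch_t$. Once $(h_t,e_t)$ is close enough to $(0,e^*)$, it therefore stays in that neighbourhood, and $h_t$ decreases geometrically. Then (21) gives $\inf s_t>0$, a contradiction.

(ii) Theorem 2 gives the upper bounds, as well as $r_t\asymp t$ and $e_t\to e^*$. Hence $\tau\to1$ uniformly in (20). By (12),
$$A/h=I+o(h),\qquad\kappa B/h=I+h\int\partial_1W(0,y)\,dy+o(h).$$
Therefore $A/B=\kappa(1-Mh+o(h))$, where
$$M=\frac{\int\partial_1W(0,y)\,dy}{\int W(0,y)\,dy}=\frac{\int y^2\chi(y)\,p_X(0,y)\,dy}{\int y^2p_X(0,y)\,dy}.$$
By Proposition 3(iii),
$$c^*=\frac{\int\chi(y)\,p_X(0,y)\,dy}{\int p_X(0,y)\,dy}.$$
The probability density proportional to $(1-y^2)^j$ on $[-1,1]$ has second moment $1/(2j+3)$. Taking $j=6$ and $j=2$ gives $M/c^*=7/15$, so $c^*-2M=c^*/15$.

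Put $U_t=y_t^2/r_t$, so that $s_t^2=h_tU_t$. Proposition 3 gives $\kappa\ge1+c^*h_t-o(h_t)-Ch_tU_t$. By (19), for large $t$,
$$U_{t+1}\ge U_t\,\kappa\,(1-2Mh_t-o(h_t))\ge U_t\big(1+h_t(c^*/30-CU_t)\big).$$
So $U_t$ increases whenever it is below a fixed level. The last factor is eventually at least $1/2$, because $h_tU_t\to0$. Hence $\inf U_t>0$ and $y_t\ge c\sqrt t$.

It follows that $f_T$ has second coordinate at least $cT^{3/2}$ and norm at most $CT^2$. Both $\theta_T$ and $f_T$ thus make an angle of at least $cT^{-1/2}$ with $e^*$. The lower bounds follow from the positive definite Hessian. ∎

**Proof of Theorem 5.** For $\theta=e/h$,
$$H_\theta(m)=\int_{-\infty}^mw'(n)\,\mathrm P\{\langle e,\xi\rangle>hn\}\,dn .$$
This is $C^1$ in $(h,e)$, with derivatives of size $O((1+|m|)w(m))$. At $h=0$ it equals $(1-L(e))w(m)$. So the proof of Proposition 2 applies, and $F(0,e,\cdot)$ changes only by a constant factor. The map $a(0,e)$ is unchanged, and so are parts (i) and (ii) of Proposition 3.

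Write $q=q_{e^*}$. At $(0,e^*)$ we have $\partial_hH_\theta(m)=-q(0)(m-1)w(m)$ for $m\le1$. Since $\int_{-\infty}^1m(m-1)w(m)\,dm=1$, we get
$$\partial_h\partial_\kappa F=-(1-L(e^*))q'(0)+q(0)^2,\qquad\partial_\kappa^2F=(1-L(e^*))q(0).$$
The constant $c^*$ is therefore replaced by
$$\tilde c=\frac{q'(0)}{q(0)}-\frac{q(0)}{1-L(e^*)}.$$

(i) Condition (8) says that $\tilde c>0$. The proofs of Proposition 4 and of (6) then apply unchanged. In the proof of Theorem 3, replace $S(\theta)$ by $\mathbb EH_\theta(\langle\theta,\xi\rangle)\ge S(\theta)^2$ and use $H_\theta\le w$.

(ii) If $\tilde c<0$, then $r'\le r+\tilde c/2<r$ whenever $(h,e)$ is near $(0,e^*)$. This excludes divergence in the direction $e^*$.

(iii) First let $\varepsilon=0$. The constants below do not depend on $\nu$. We have $q(s)=q_X(s)(1+\tanh\nu s)$, where $q_X(s)\propto(1-s^2)_+^{5/2}$. Hence $\tilde c\ge\nu-C>0$ for large $\nu$.

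By symmetry $\theta_0=r_0e^*$, where $\int_{s<1/r_0}sq(s)\,ds=0$. The part of this integral over $s<0$ is $O(\nu^{-2})$, so $1/r_0\le C_0/\nu$. For $\theta=re^*$ with $r\ge r_0$, and for $s\le1/r$,
$$H_\theta(rs)=w(rs)\Gamma(s),\qquad \Gamma(s)=\int_0^\infty\exp(-y)\,\mathrm P\{\xi_1>s-y/r\}\,dy .$$
For large $\nu$ we have $\Gamma\ge1/4$ and $|\ln\Gamma(s)-\ln\Gamma(0)|\le C|s|$ in this range. On the other hand, $\ln(q(s)/q(0))$ is at most $\nu s$ for $s<0$, and at least $c\nu s$ for $0<s\le C_0/\nu$. So $q(s)\Gamma(s)-q(0)\Gamma(0)$ has the sign of $s$. Since $\int_{-\infty}^{1/r}sw(rs)\,ds=0$, we conclude that
$$\langle\nabla Q(\theta|\theta),e^*\rangle=-\int_{-\infty}^{1/r}s\,w(rs)\,\Gamma(s)\,q(s)\,ds<0. \tag{22}$$
By convexity, $0$ does not minimize $Q(\cdot|\theta)$. The minimizer is then unique, as in Proposition 1, and by symmetry it equals $r'e^*$ with $r'>r$. At a finite limit of $(r_t)$ the derivative (22) would vanish. Hence $r_t\to\infty$.

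The density $p$ and its first derivatives depend smoothly on $\varepsilon$, and $e^*$ remains the Bayes direction. The constants in Propositions 2–4 can therefore be chosen uniformly for small $\varepsilon$. Any fixed number of iterates is uniquely defined for small $\varepsilon$ and depends continuously on it. So the sequence enters $\mathcal B$.

Finally, for $\varepsilon>0$ we have $\int\xi_2\,p(s,\xi_2)\,d\xi_2>0$ whenever $0<|s|<1$. As in Theorem 4(iii), $\theta_0$ is not a positive multiple of $e^*$. ∎
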